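\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ccab}{\mathcal{C}_{\alpha,\beta}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Hyp}{{\sf H}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE \bf Decentralizing every sequential test\\ with finitely many bits per sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center must detect a signal that affects an unknown subset of sensors. We construct a transmission rule under which a sensor sends a finite expected number of bits over an infinite horizon, while the fusion center produces a data stream with \textit{exactly} the law of the sensor's observations, whether or not signal is present. We find the best possible lag of this stream: it is of order $\sqrt{t\log\log t}$, with an explicit sharp constant. Consequently, every sequential test has a decentralized version with the same error probabilities, delayed only by this lag, uniformly in the number of sensors, the class of affected subsets and the error levels. For dependent sensors, such regeneration is possible with sublinear lag when the log-likelihood ratios are additive across sensors, and for positive laws on finite alphabets it is possible only then.
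\end{abstract}

\section{Introduction}
\subsection{Problem formulation}
A network of $K$ sensors reports to a fusion center. Sensor $k$ records i.i.d.\ observations $X^k_1,X^k_2,\dots$ in a standard Borel space, with density $f_1^k$ if it is affected by a signal and $f_0^k$ otherwise. These two laws are distinct and mutually absolutely continuous. Until Section~\ref{sec3}, the sensors are independent. We write $\Pro^{\cA}$ and $\Exp^{\cA}$ when the affected subset is $\cA$. Given a class $\cP$ of nonempty subsets, the hypotheses are
\[
\Hyp_0:\cA=\emptyset,\qquad \Hyp_1:\cA\in\cP .
\]
A sequential test $(T,d)$ consists of a stopping time and a decision. It belongs to $\ccab(\cP)$ if $\Pro^{\emptyset}(d=1)\le\alpha$ and $\Pro^{\cA}(d=0)\le\beta$ for all $\cA\in\cP$.

A \textit{centralized} test may use all the observations. In the \textit{decentralized} setup, sensor $k$ follows a \textit{transmission rule}: at time $t$ it sends a finite, possibly empty, binary string that is a function of $X_1^k,\dots,X_t^k$ and of a random seed. The seeds are independent of each other and of the data, and their law does not depend on $\cA$. The fusion center sees only the strings and the seeds. There is a common clock and no feedback. We denote by $N_t^k$ the number of bits sent by sensor $k$ up to time $t\le\infty$.

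When the affected subset is known, asymptotically optimal decentralized tests were obtained by Mei \cite{mei} and, through level-triggered transmissions, by Fellouris and Moustakides \cite{felmou} and Yilmaz, Moustakides and Wang \cite{yil}. See \cite{li} for composite hypotheses. Fellouris and Tartakovsky \cite{source} treated the unstructured case, in which $\cP$ contains every nonempty subset. In their scheme a sensor sends one bit whenever its log-likelihood ratio has risen by a given amount, and the resulting test is first-order optimal for every $\cA$ as $\alpha,\beta\to0$. They left dependent sensors as an open problem. The centralized theory for general $\cP$ is developed in \cite{multi}.

These decentralized results concern a particular test in a fixed network. In \cite{source}, for instance, the number of messages tends to infinity and the rule is tuned to $\alpha$. Moreover, the threshold exceeds $K-1$ whenever $\alpha\le1/2$, so the guarantee is not uniform in $K$. For a large network and a general class $\cP$, there is not even a formula for the centralized optimum with which to compare. We ask whether a single transmission rule, with bounded total communication, can preserve the performance of \textit{all} tests in \textit{all} networks.

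\subsection{Main contributions}
We show that it can, by reproducing the data themselves. Consider one sensor, drop the index $k$, and write $\Pro_\theta,\Exp_\theta$ when its density is $f_\theta$, $\theta=0,1$. Let $\ell\ge0$ be a nondecreasing \textit{deterministic} function. A transmission rule \textit{regenerates the data with lag $\ell$} if the fusion center can compute variables $Y_1,Y_2,\dots$, each $Y_t$ by time $t+\ell(t)$, such that
\[
(Y_t)_{t\ge1}\text{ is i.i.d.\ with density }f_\theta\text{ under }\Pro_\theta,\quad\theta=0,1 .
\]
Exactness is needed because error probabilities may be arbitrarily small. A deterministic lag is needed because the fusion center waits for the slowest of arbitrarily many sensors. Set
\begin{gather*}
\xi_t:=\log\frac{f_1(X_t)}{f_0(X_t)},\qquad Z_t:=\xi_1+\dots+\xi_t,\\
I_\theta:=|\Exp_\theta[\xi_1]|,\qquad \sigma_\theta^2:={\sf Var}_\theta(\xi_1),\\
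\gamma:=\max_{\theta=0,1}\frac{\sigma_\theta}{I_\theta},\qquad
\psi(t):=\sqrt{t\log\log(t+3)} .
\end{gather*}
In Section~\ref{sec2} we assume that
\begin{equation}\label{mom}
\Exp_\theta[|\xi_1|^q]<\infty\quad\text{for all }q>0,\ \theta=0,1,
\end{equation}
and prove our main result:
\begin{equation}\label{main}
\inf\ \limsup_{t\to\infty}\frac{\ell(t)}{\psi(t)}=2\gamma .
\end{equation}
The infimum is over all lags attained by rules with $\Exp_0[N_\infty]+\Exp_1[N_\infty]<\infty$. It does not change if we require only that $N_\infty<\infty$ almost surely.

Any centralized test can now be run on the regenerated streams. Its error probabilities are unchanged, and its sample size $T$ becomes $T+O(\psi(T))$, with a constant that does not depend on the test, $K$, $\cP$, $\alpha$ or $\beta$. In Section~\ref{sec3} we address the communication side of the open problem in \cite{source}: we determine when dependent data can be regenerated in this way.

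Regeneration is a comparison of experiments in the sense of Blackwell \cite{black}, in the sequential form studied by Greenshtein \cite{green}. Related work concerns exact dominance in large samples \cite{mu}, approximate reproduction of a sample from a compressed statistic \cite{hay}, and exact distributed generation of a known law \cite{kumar}. We are not aware of an earlier result on exact regeneration of an infinite stream from finitely many bits.

Two ingredients of the construction are borrowed. The level-triggered blocks come from \cite{felmou,source}. Lemma~\ref{draw} is a version of the fact that randomized response can simulate any experiment with suitably bounded likelihood ratio \cite{kov}, even interactively \cite{vad}. The converse in Section~\ref{sec3} rests on the zero-rate bound of \cite{shal}; see \cite{sal} for a sequential counterpart of that bound. Section~\ref{sec4} lists the questions that we leave open.

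\section{Main results}\label{sec2}
Throughout this section (\ref{mom}) holds, and until Theorem~\ref{network} there is a single sensor. We begin with the lower bound in (\ref{main}). Its second part shows that the order $\psi$ is unavoidable even if one only wants to test $f_0$ against $f_1$ at all error levels.

\begin{theorem}\label{lower}
Fix a transmission rule with $N_\infty<\infty$ almost surely under $\Pro_0$ and $\Pro_1$.

(i) If the rule regenerates the data with lag $\ell$, then $\limsup_t\ell(t)/\psi(t)\ge2\gamma$.

(ii) For each $\alpha$, let $(T_\alpha,d_\alpha)$ be a test based on this rule with both error probabilities at most $\alpha$. Put $\tau_\alpha:=|\log\alpha|/I_1$, which is the centralized optimum up to $O(1)$. Then
\[
\limsup_{\alpha\to0}\frac{\Exp_1[T_\alpha]-\tau_\alpha}{\psi(\tau_\alpha)}\ge\frac{\sqrt2\,\sigma_1}{I_1}.
\]
\end{theorem}

\begin{proof}
We work under $\Pro_1$. Let $X=(X_t)_{t\ge1}$, let $R$ be the seed, and let $U$ be the entire transcript, including transmission times. Almost surely $U$ lies in a countable set. We claim that for every measurable function $W=w(U,R)$,
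\begin{equation}\label{ac}
{\rm Law}(X,W)\ll{\rm Law}(X)\otimes{\rm Law}(W).
\end{equation}
Indeed, let $B$ be a null set of the product, and let $G$ be the set of $y$ with $\Pro_1((X,y)\in B)=0$. By Fubini's theorem, $W\in G$ almost surely. For fixed $u$, the variable $w(u,R)$ is independent of $X$, so the event $\{w(u,R)\in G,\ (X,w(u,R))\in B\}$ is null. Summing over $u$ proves (\ref{ac}).

(i) Suppose that $c:=\limsup\ell/\psi<\infty$. Let $Z_t^Y$ be the log-likelihood ratio of $Y_1,\dots,Y_t$, and let $t':=t+\lfloor\ell(t)\rfloor$. Since $Z_t^Y$ is a function of $R,X_1,\dots,X_{t'}$,
\[
\Exp_1\bigl[e^{Z_t^Y-Z_{t'}}\bigr]=\Exp_0\bigl[e^{Z^Y_t}\bigr]=1 .
\]
By Markov's inequality and the Borel--Cantelli lemma, eventually $Z_t^Y\le Z_{t'}+2\log t$. A sixth moment bound gives in the same way that eventually $Z_{t'}-Z_t\le I_1\ell(t)+\sqrt t$. Hence
\[
\limsup_{t\to\infty}\,(Z_t^Y-Z_t)/\psi(t)\le cI_1 .
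\]
If $X$ and $Y$ were independent, the left side would equal $2\sigma_1$ almost surely, by the law of the iterated logarithm. By (\ref{ac}) it has this value in any case. Thus $c\ge2\sigma_1/I_1$, and by symmetry $c\ge2\sigma_0/I_0$.

(ii) Fix $0<a<a'<\sqrt2\sigma_1$. For large $j$ let $n_j:=j^j$ and $L_j:=I_1n_j-a\psi(n_j)$, and let $(T_j,d_j)$ be the test for $\alpha=e^{-L_j}$. Define
\[
F_j:=\{T_j\le n_j,\ d_j=1\},\quad G_j:=\{Z_{n_j}\le L_j-j\}.
\]
A change of measure gives $\Pro_1(F_j\cap G_j)\le e^{-j}$, so only finitely many of these intersections occur.

The centered increments of $Z$ over the intervals $(n_{j-1},n_j]$ are independent. By the Berry--Esseen theorem, for large $j$ the $j$th one is below $-a'\psi(n_j)$ with probability at least $1/j$. Also, $Z_{n_{j-1}}-I_1n_{j-1}=o(\psi(n_j))$ almost surely. Therefore $G_j$ occurs infinitely often along any fixed set $J$ with $\sum_{j\in J}1/j=\infty$. Applying (\ref{ac}) to the random set $W=\{j:F_j\text{ occurs}\}$, we find that $\sum_{j\in W}1/j<\infty$ almost surely. So $W$ has density zero, and bounded convergence gives $\liminf_j\Pro_1(F_j)=0$. Hence $\limsup_j\Pro_1(T_j>n_j)=1$.

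Let $t_j:=L_j/I_1$ and $x>0$. Split the event $\{T_j\le t_j-x,\ d_j=1\}$ according to whether $Z_{T_j}\le L_j-I_1x/2$. A change of measure and Kolmogorov's inequality give
\[
\Pro_1(T_j\le t_j-x)\le e^{-L_j}+e^{-I_1x/2}+\frac{4\sigma_1^2t_j}{I_1^2x^2}.
\]
Thus $\Exp_1[(t_j-T_j)^+]=O(\sqrt{t_j})$, and
\[
\Exp_1[T_j]-t_j\ge\frac{a\psi(n_j)}{I_1}\,\Pro_1(T_j>n_j)-O(\sqrt{t_j}).
\]
Since $n_j\sim t_j$, letting $a\uparrow\sqrt2\sigma_1$ proves (ii).
\end{proof}

\medskip
The next lemma turns a good estimate of the hypothesis into exact samples. We state it for any finite set $\Theta$ of hypotheses. A $\Theta$-valued variable $V$ is \textit{$H$-reliable} if $\Pro_\theta(V\ne\theta)\le e^{-H}$ for all $\theta$. The \textit{spread} of a family of laws $(Q_\theta)$, with positive densities $q_\theta$ relative to a common measure, is the function
\[
h(w):=\log\bigl(\max_\theta q_\theta(w)/\min_\theta q_\theta(w)\bigr).
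\]

\begin{lemma}\label{draw}
Let $V$ be $H$-reliable and let $\sup h\le H-2$. From $V$ and independent randomness, without knowing $\theta$, one can generate a variable $W$ that has law $Q_\theta$ under every $\Pro_\theta$. Conditionally on $W=w$, the variable $V$ is $(H-h(w)-1)$-reliable.
\end{lemma}

\begin{proof}
Let $\delta:=e^{-H}<1/4$ and $\Pi_{\theta v}:=\Pro_\theta(V=v)$. In the maximum row-sum norm, $\|\Pi-{\rm Id}\|\le2\delta$, so $\|\Pi^{-1}-{\rm Id}\|\le4\delta$. The vector $g(w):=\Pi^{-1}q(w)$ therefore satisfies
\[
|g_v(w)-q_v(w)|\le4\delta\max_\theta q_\theta(w)\le\min_\theta q_\theta(w).
\]
Thus $0\le g_v\le2\max_\theta q_\theta$. Each $g_v$ integrates to one, because $\Pi^{-1}$ fixes the constant vector. Generate $W$ with density $g_V$. Its density under $\Pro_\theta$ is $(\Pi g)_\theta=q_\theta$, and
\[
\Pro_\theta(V\ne\theta\mid W=w)=\sum_{v\ne\theta}\frac{\Pi_{\theta v}\,g_v(w)}{q_\theta(w)}\le2\delta e^{h(w)},
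\]
as required.
\end{proof}

\medskip
We call this operation a \textit{draw} from $Q_\theta$. By the last assertion, the same $V$ can serve for a sequence of adaptively chosen draws. After each draw, $\Pi$ is replaced by the matrix of conditional probabilities, which can be computed without knowing $\theta$. As long as enough reliability remains, each draw has its prescribed law given the earlier ones.

We now construct the transmission rule. The idea is that two stretches of data that carry $Z$ across the same level have almost the same likelihood ratio. The fusion center can therefore substitute one for the other at little cost in reliability. Their lengths differ, and the accumulated difference is a random walk, which produces the constant in (\ref{main}). When this walk becomes too large, the sensor sends a few bits that keep it from growing much further.

Fix $2\gamma<c'<c$. All constants below depend only on $f_0,f_1,c',c$. The sensor reads its observations in order, each once. Every draw uses a fresh part of the seed, so the sensor knows everything that the fusion center produces.

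\medskip
\textit{Epochs.} Epoch $j\ge0$ produces $Y_n,\dots,Y_{2n-1}$, where $n:=2^j$. Put
\[
m:=\lceil\sqrt n\,\rceil,\qquad b:=m^{2/3}.
\]
The epoch opens with $C_1m$ observations, where $C_1$ is a large integer. They are used only to compute the indicator $V_j$ that their log-likelihood ratio is positive. Its error probabilities are at most $(\int\sqrt{f_0f_1})^{C_1m}$. All draws in the epoch use $V_j$.

We call $V_{j-1}$ the \textit{guess}, with $V_{-1}:=1$. We describe the epoch when the guess is $1$; otherwise the roles of $f_0$ and $f_1$ are interchanged. We also take $j$ large. The finitely many initial epochs use only Stage 3 below.

\medskip
\textit{Blocks.} A \textit{block} is obtained by reading until the sum of the $\xi$'s reaches $mI_1$, or until $2m$ observations have been read. It is \textit{regular} if the level is reached, its length $D$ satisfies $|D-m|\le b$, and its overshoot $\eta$ is at most $b$. Irregularity requires that $\max_{i\le2m}|Z_i-iI_1|\ge(b-1)I_1$ or $\max_{i\le 2m}\xi_i>b$. By (\ref{mom}) and the moment inequalities for sums,
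\begin{equation}\label{irr}
\Pro_1(\text{irregular})=O(m^{-q})\quad\text{for every }q .
\end{equation}

Let $\nu_\theta$ be the law of a block under $\Pro_\theta$, given that it is regular. By Lorden's inequality \cite{lorden}, the mean overshoot over any positive level is at most $\Exp_1[\xi_1^2]/I_1$. Hence $\int\eta\,d\nu_1\le C_0$ for a constant $C_0$. A regular block has likelihood ratio $e^{mI_1+\eta}$, so $d\nu_1/d\nu_0=e^\eta\int e^{-\eta}d\nu_1$. Jensen's inequality gives
\begin{equation}\label{lr}
\bigl|\log(d\nu_1/d\nu_0)\bigr|\le\eta+C_0 .
\end{equation}
On a regular block, $I_1(D-m)=\eta-(Z_D-I_1D)$. Wald's second identity, together with $\int\eta^2d\nu_1\le C_0b=o(m)$, gives
\begin{equation}\label{var}
{\sf Var}_{\nu_1}(D)\le(1+o(1))\,\gamma^2m .
\end{equation}

\medskip
\textit{Runs.} Let $\mu:=\int D\,d\nu_1$. For a parameter $1\le r\le j^2$, put $s:=\lceil m/r\rceil$. A \textit{run} is a sequence of regular blocks. It is stopped, and called \textit{bad}, as soon as
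\[
\Bigl|\sum(D-\mu)\Bigr|>m\quad\text{or}\quad\sum\eta>2C_0s .
\]
If this has not happened after $s$ blocks, it is stopped and called \textit{good}. The \textit{label} of a good run is $\lfloor\sum(D-\mu)/s\rfloor$, an integer of absolute value at most $r+1$.

Let $\rho_\theta$ be the law of a run of i.i.d.\ $\nu_\theta$ blocks. By (\ref{var}) and Bernstein's maximal inequality, the first condition occurs with $\rho_1$-probability at most $2e^{-c_0m/(s+b)}$ for some $c_0>0$. By Chernoff's bound, the second occurs with probability at most $e^{-C_0s/(3b)}$. Hence, for a constant $c_1>0$,
\begin{equation}\label{bad}
\rho_1(\text{bad})\le3e^{-c_1r}.
\end{equation}

\medskip
\textit{Rounds.} In each round the sensor reads one block and the fusion center produces one. The epoch ends once $n$ values have been produced, and any surplus is discarded. It starts in Stage 0 and moves to the next stage when the current one ends. Stages 0--2 proceed as follows while the sensor's blocks are regular.

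\begin{itemize}
\item \textit{Stage 0.} The fusion center draws its block from $\nu_\theta$. Let $M$ be the sum of $D-D'$ over all such rounds in all epochs so far, where $D$ is the length read and $D'$ the length produced. Before each round, with $t$ the index of the next $Y$, the stage ends if $M>c'\psi(t)$, or if the overshoots produced in this stage sum to more than $6C_0m$.

\item \textit{Stages 1 and 2.} These use runs with $r=r_1:=\log^2j$ and $r=r_2:=j^2$, respectively. The sensor groups its blocks into runs. The fusion center draws its first run from $\rho_\theta$, and each later run from
\begin{equation}\label{Q}
\rho_\theta(\,\cdot\cap\text{bad})+\rho_\theta(\text{good})\,\rho_\theta(\,\cdot\mid\text{good},\lambda),
\end{equation}
where $\lambda$ is the label of the sensor's \textit{preceding} run. It produces the blocks of a run one per round. The stage ends as soon as either party completes a bad run.

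\item \textit{Stage 3.} In place of a block, the sensor reads $m$ observations and reports the integer part of their log-likelihood ratio. The fusion center draws $m$ values from their conditional law given the report.
\end{itemize}

If an irregular block is read in Stages 0--2, the sensor reports this fact, the length of the block and the integer part of its log-likelihood ratio. The fusion center draws a block from the conditional law given the report, and the epoch jumps to Stage 3. All rounds but at most one produce at least $m/2$ values, so an epoch has at most $3m$ rounds.

\medskip
\textit{Messages.} The sensor transmits only the following: $V_j$ when it differs from $V_{j-1}$, the ends of stages, the labels and the reports. Each item has a header of fixed length, and integers are coded in unary. Let $\ell:=c\psi+C$, with $C$ large. The items needed for a round whose first value is $Y_t$ are sent at time $t+\lfloor\ell(t)\rfloor$. Both parties know this time, and it is different for different rounds.

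We verify first that the output is exact, and then that the schedule can be met with few bits.

\begin{theorem}\label{exact}
If $C_1$ is large enough, all draws are well defined and $(Y_t)_{t\ge1}$ is i.i.d.\ with density $f_\theta$ under $\Pro_\theta$, $\theta=0,1$.
\end{theorem}

\begin{proof}
By (\ref{lr}), a draw in Stage 0 has spread at most $b+C_0$, and the realized spreads in that stage sum to $O(m)$. Also by (\ref{lr}),
\[
|\log(d\rho_1/d\rho_0)|\le3C_0s+b=O(s).
\]
The same bound holds for the log-ratio of the probabilities of any event, so (\ref{Q}) has spread $O(s)$. A stage makes at most $3m/s+1$ draws of runs. The remaining draws are conditioned on the integer part of the log-likelihood ratio and have spread at most $1$. Altogether there are $O(m)$ draws, each has spread $O(m)$, and the realized spreads sum to $O(m)$. For large $C_1$, Lemma~\ref{draw} therefore applies to each draw in turn.

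Fix $\theta$ and condition on the previous epochs. The guess may be right or wrong. The observations that follow the opening ones are independent of $V_j$, and we apply the lemma conditionally on them. It shows that these observations and the draws have the same joint law as if every draw were made directly from its prescribed law, with fresh randomness. We use this description from now on.

The sensor's regular blocks can be realized from the following independent ingredients:
\begin{itemize}
\item i.i.d.\ indicators telling which blocks are regular;
\item an i.i.d.\ $\nu_\theta$ sequence for Stage 0;
\item for each run in Stages 1 and 2, a sample from $\rho_\theta(\cdot\mid\text{good})$, a sample from $\rho_\theta(\cdot\mid\text{bad})$, and a mark that selects the latter with probability $\rho_\theta(\text{bad})$.
\end{itemize}
For every $i\ge1$, define run $i+1$ of the fusion center using the label of the $i$th good sample, whether or not that sample is selected. This changes nothing, because the stage ends before run $i+1$ if it is not selected. Averaging (\ref{Q}) over this label gives $\rho_\theta$. The runs of the fusion center are therefore i.i.d.\ with law $\rho_\theta$, and their concatenation is an i.i.d.\ $\nu_\theta$ sequence.

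Thus, in each of Stages 0--2, the fusion center takes its regular blocks in order from an i.i.d.\ $\nu_\theta$ sequence. Let $\mathcal G$ be generated by the sensor's Stage 0 sequence, the marks and the bad samples. The three sequences of the fusion center, the indicators and $\mathcal G$ are mutually independent.

The stage of any round is determined by $\mathcal G$ and the earlier output. Condition on these. In Stages 0--2, the sensor's next block is regular with probability $\Pro_\theta(\text{regular})$, and the block produced then has law $\nu_\theta$. Otherwise, averaging over the report shows that the block produced has the law of an irregular block. So the next output has the law of a block under $\Pro_\theta$. In Stage 3, averaging over the report gives $m$ i.i.d.\ observations.

Blocks are defined by a stopping rule, so their concatenation is i.i.d.\ with density $f_\theta$, and so are its first $n$ terms. Since this holds given all previous epochs, the theorem follows.
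\end{proof}

\begin{theorem}\label{upper}
For every $c>2\gamma$ there is a $C$ such that the above rule regenerates the data with lag $c\psi+C$, and $\Exp_\theta[N_\infty]<\infty$ for $\theta=0,1$.
\end{theorem}

\begin{proof}
We first bound, on every path, the number of observations read minus the number of values produced. Consider a round whose first value is $Y_t$. The sum $M$ changes only when it is below its threshold, and then by at most $2b$. Hence $M\le c'\psi(t)+2b$.

In Stage 1 or 2, if run $i+1$ of the fusion center is good, its value of $\sum(D-\mu)$ is within $s$ of that of the sensor's run $i$. There are at most $3m/s$ such pairs. The unpaired terms are the first run of the fusion center, the sensor's last good run and the two current runs. Each contributes at most $m+2b$ in absolute value. Both parties have used the same number of blocks, so the terms $\mu$ cancel and the stage contributes $O(m)$.

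Irregular blocks and Stage 3 contribute nothing. The opening observations, the discarded values and the current block contribute $O(m)$ per epoch. Summing over epochs, the round needs at most $t+c'\psi(t)+O(\sqrt t)$ observations. For large $C$ they are available at time $t+\lfloor\ell(t)\rfloor$.

We now count bits under $\Pro_\theta$. Let $p_i$ be the probability that epoch $j$ enters Stage $i$, where any irregular block counts as entering Stage 3. Except with probability $O(n^{-q})$ for every $q$, all guesses in the epochs from $j/2$ to $j$ are correct. Applying (\ref{irr}) and (\ref{bad}), or their counterparts for guess $0$, we obtain
\[
p_2=O(j^{-q}),\qquad p_3=O(n^{-q})\qquad\text{for every }q.
\]

To bound $p_1$, use the filtration that records the blocks of Stage 0 one round at a time, and everything else in an epoch, including its variable $V$, when that epoch ends. By the preceding proof, $D$ and $D'$ are conditionally i.i.d.\ in a regular round of Stage 0. Hence $M$ is a martingale, with increments bounded by $2b$ up to the end of epoch $j$.

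The epochs before $j/2$ contribute $O(2^{7j/12})=o(n)$ to its predictable variation $\langle M\rangle$, by the crude bound $12mb^2$ for each epoch. If the later guesses are correct, (\ref{var}) gives
\[
\langle M\rangle\le(2+o(1))\gamma^2t
\]
when the next value is $Y_t$, $n\le t<2n$, because a regular round produces at least $m-b$ values. Freedman's inequality \cite{freed} states that
\[
\Pro(M\ge x,\ \langle M\rangle\le v\text{ at some time})\le e^{-x^2/(2v+4bx)} .
\]
Choose $\epsilon>0$ with $c'>2\gamma(1+\epsilon)$. Split $[n,2n)$ into a bounded number of intervals whose endpoints have ratio at most $1+\epsilon$, and apply the inequality on each. Since $b\psi(2n)=o(n)$ and $\log\log n\sim\log j$, the threshold for $M$ is exceeded with probability $O(j^{-1-\epsilon})$. With a correct guess, the threshold for the overshoots is exceeded with probability at most $e^{-C_0m/b}$. Hence $p_1=O(j^{-1-\epsilon})$.

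Stage $i\in\{1,2\}$ sends $O(r_i)$ labels, and thus $O(r_i^2)$ bits. The reports use $O(n+\sum|\xi|)$ bits, where the sum has $O(n)$ terms. This quantity has $L^2$ norm $O(n)$. By the Cauchy--Schwarz inequality, the expected number of bits in epoch $j$ is at most a constant times
\[
\Pro_\theta(V_j\ne V_{j-1})+p_1\log^4j+p_2\,j^4+n\sqrt{p_3},
\]
which is summable in $j$.
\end{proof}

\medskip
Theorems \ref{lower} and \ref{upper} prove (\ref{main}). We return to the network.

\begin{theorem}\label{network}
Let the pairs $(f_0^k,f_1^k)$ be taken from a fixed finite list of pairs satisfying (\ref{mom}), and let $c>2\gamma$ for every pair in the list. There are a constant $C$ and one transmission rule per pair such that, for every $K$:

(i) $\Exp^{\cA}[N_\infty^k]\le C$ for all $k$ and $\cA$.

(ii) For every centralized test $(T,d)$ there is a decentralized test $(T^*,d^*)$ that has, under every $\Pro^{\cA}$, the law of $(T+\lfloor c\psi(T)+C\rfloor,\,d)$.

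In particular, $(T^*,d^*)\in\ccab(\cP)$ whenever $(T,d)\in\ccab(\cP)$, and for every $\cA$, including $\emptyset$,
\begin{equation}\label{ess}
\Exp^{\cA}[T^*]\le\Exp^{\cA}[T]+c\,\psi\bigl(\Exp^{\cA}[T]\bigr)+C .
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{upper} at each sensor, with a common lag $\ell=c\psi+C$. The regenerated streams are independent, so under every $\Pro^{\cA}$ they have the joint law of the observations. Run $(T,d)$ on them. If it stops at index $t$, announce its decision at time $t+\lfloor\ell(t)\rfloor$. Inequality (\ref{ess}) follows from the concavity of $\psi$.
\end{proof}

\medskip
Three consequences are worth recording.
\begin{enumerate}
\item The relative loss in (\ref{ess}) vanishes whenever $\Exp^{\cA}[T]\to\infty$, however $K$, $\cP$, $\cA$, $\alpha$ and $\beta$ vary. This covers small error probabilities in a fixed network, as in \cite{source}, and also sparse signals in a growing network at fixed error levels.
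\item The decision may take values in any space. The theorem therefore applies to identification of $\cA$ and to multiple testing procedures such as those in \cite{liu}. The same bits serve any number of procedures at once.
\item By Theorem~\ref{lower}(ii), $\psi$ cannot be replaced in (\ref{ess}) by a function of smaller order, even for $K=1$. This statement concerns rules that do not depend on the error levels.
\end{enumerate}

\section{The dependent setup}\label{sec3}
Let the vectors $X_t=(X_t^1,\dots,X_t^K)$ now be i.i.d.\ with law $P_\theta$, where $\theta$ ranges over a finite set $\Theta$ and the laws are distinct and mutually absolutely continuous. Regeneration refers to the sequence of vectors. Fix $\theta_0\in\Theta$. We call the model \textit{additive} if
\begin{equation}\label{add}
\log\frac{dP_\theta}{dP_{\theta_0}}(x)=\sum_{k=1}^Kg_\theta^k(x^k),\qquad\theta\in\Theta,
\end{equation}
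where each $g_\theta^k$ is square integrable under all the laws.

An example is Gaussian noise with an arbitrary nonsingular covariance matrix, to which a known signal is added at the sensors of an unknown subset. The log-likelihood ratios are then affine in $x$. Another is an Ising field in which the signal changes the external field at the affected sites.

\begin{theorem}\label{dep}
(i) In an additive model the data can be regenerated with lag $Ct^{4/5}$ and $\Exp_\theta[N_\infty^k]<\infty$ for all $\theta$ and $k$. The sensors need no seed.

(ii) Suppose that the alphabets are finite and every $P_\theta$ is strictly positive. If the data can be regenerated with lag $o(t)$ and $\Exp_\theta[N_t^k]=o(t)$ for all $\theta$ and $k$, then the model is additive.
\end{theorem}

\begin{proof}
(i) The marginals identify $\theta$. Indeed, if $P_\theta$ and $P_{\theta'}$ had the same marginals, then by (\ref{add}) their log-likelihood ratio would have the same mean under both, whereas these means have opposite signs.

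Epoch $j\ge1$ consists of $C_1j^3$ opening observations and $j^4$ main ones. From the opening observations, sensor $k$ computes the maximum likelihood choice $V_j^k$ among its distinct marginal laws. Let $V_j$ be the hypothesis that agrees with all these choices, or $\theta_0$ if there is none. For large $C_1$, all the choices are correct except with probability at most $e^{-2Kj^3-2}$. Thus $V_j$ is $(2Kj^3+2)$-reliable.

Sensor $k$ sums the vector $(g_\theta^k)_{\theta\in\Theta}$ over its main observations. It subtracts the mean of this sum under the marginal $V_{j-1}^k$, with $V_0^k$ arbitrary, divides by $j^3$, and rounds each coordinate to the nearest integer. Call the result $J_j^k$. At the end of the epoch it sends $V_j^k$ if this has changed, and $J_j^k$, in unary, if it is nonzero.

The integer nearest to $x$ has absolute value at most $4x^2$. Hence the expected cost of $J_j^k$ is $O(j^4/j^6)$ when $V_{j-1}^k$ is correct. Otherwise it is $O(j)$, and this case has exponentially small probability. The expected total cost is therefore finite.

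Given the previous epochs and $J_j^1,\dots,J_j^K$, let $Q_\theta$ be the conditional law of the main observations. By (\ref{add}), their log-likelihood ratio between any two hypotheses is confined to an interval of length $2Kj^3$. So $(Q_\theta)$ has spread at most $2Kj^3$. The variable $V_j$ is independent of the conditioning, and by Lemma~\ref{draw} the fusion center can draw from $Q_\theta$. Averaging over the $J_j^k$ shows that it obtains $j^4$ i.i.d.\ vectors with law $P_\theta$, independent of the previous epochs. The lag in epoch $j$ is $O(j^4)$, and the indices produced are of order $j^5$.

(ii) We use the following theorem of Shalaby and Papamarcou \cite{shal}. Let $P$ and $P'>0$ be laws of a pair on finite alphabets. Suppose that the two components of $t$ i.i.d.\ pairs are encoded separately into $e^{o(t)}$ possible messages, and that a test based on the messages has error probability at most $1/2$ under $P$. Then its error exponent under $P'$ is at most $\min_QD(Q\|P')$, where $D$ is the Kullback--Leibler divergence and $Q$ ranges over the laws with the same two marginals as $P$.

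Fix $\theta\ne\theta_0$. By time $t$ the fusion center has regenerated $t-o(t)$ vectors. By Stein's lemma it has a test whose error probability tends to zero under $P_\theta$ and has exponent $D(P_\theta\|P_{\theta_0})$ under $P_{\theta_0}$. Choose $\epsilon_t\to0$ so that $\Pro_\theta(\max_kN_t^k>\epsilon_tt)\to0$. Replace any transcript of more than $\epsilon_tt$ bits by a special symbol, on which the test selects $\theta_0$. Only $e^{o(t)}$ transcripts remain, counting transmission times. By Markov's inequality, we can fix the seeds so that the first error probability is at most $1/2$ and the second grows by at most a factor of $3$.

Apply the quoted theorem to sensor $k$ and the group of all other sensors. It follows that $P_\theta$ minimizes $D(\cdot\|P_{\theta_0})$ among the laws with the same two marginals. As $P_\theta>0$, the first-order conditions show that $\log(P_\theta/P_{\theta_0})$ is a function of $x^k$ plus a function of the other coordinates. This holds for every $k$, which gives (\ref{add}).
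\end{proof}

\medskip
By part (i), every centralized test in an additive model has a decentralized version with the same error probabilities, sample size $T+O(T^{4/5})$ and bounded expected communication. Here the constants depend on the joint model. For independent sensors we may instead apply part (i) to each sensor separately. This gives Theorem~\ref{network}, still uniformly in $K$, with $Ct^{4/5}$ in place of $c\psi(t)+C$. That version needs only finite variances and no shared seed, and it allows any finite number of signal types per sensor.

\section{Extensions}\label{sec4}
The upper bound in (\ref{main}) uses a seed shared by the sensor and the fusion center. We have not determined the optimal lag without one, nor the optimal lag for dependent sensors. In both cases Theorem~\ref{dep} gives $O(t^{4/5})$.

Our results concern communication and sample size. We have not analyzed the cost of computing the draws, and a regenerated test has at least the computational cost of the original. The rules also rely on the common clock and on reliable links, since the absence of a message is informative. Regeneration over unreliable links, and for a continuum of signal strengths, remains open.

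\begin{thebibliography}{99}
\bibitem{source} G. Fellouris and A. G. Tartakovsky, ``Unstructured sequential testing in sensor networks,'' arXiv:1311.2336, 2013.
\bibitem{mei} Y. Mei, ``Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks,'' \textit{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{felmou} G. Fellouris and G. V. Moustakides, ``Decentralized sequential hypothesis testing using asynchronous communication,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{yil} Y. Yilmaz, G. V. Moustakides, and X. Wang, ``Cooperative sequential spectrum sensing based on level-triggered sampling,'' \textit{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{li} S. Li, X. Li, X. Wang, and J. Liu, ``Decentralized sequential composite hypothesis test based on one-bit communication,'' arXiv:1505.05917, 2015.
\bibitem{multi} G. Fellouris and A. G. Tartakovsky, ``Multichannel sequential detection, Part I: Non-i.i.d. data,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, 2017.
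\bibitem{black} D. Blackwell, ``Equivalent comparisons of experiments,'' \textit{Ann. Math. Statist.}, vol. 24, 1953.
\bibitem{green} E. Greenshtein, ``Comparison of sequential experiments,'' \textit{Ann. Statist.}, vol. 24, 1996.
\bibitem{mu} X. Mu, L. Pomatto, P. Strack, and O. Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' \textit{Econometrica}, vol. 89, 2021.
\bibitem{hay} M. Hayashi and V. Y. F. Tan, ``Minimum rates of approximate sufficient statistics,'' \textit{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{kumar} G. R. Kumar, C. T. Li, and A. El Gamal, ``Exact common information,'' in \textit{Proc. IEEE Int. Symp. Inf. Theory}, 2014.
\bibitem{kov} P. Kairouz, S. Oh, and P. Viswanath, ``The composition theorem for differential privacy,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{vad} S. Vadhan and T. Wang, ``Concurrent composition of differential privacy,'' in \textit{Proc. Theory of Cryptography Conf.}, 2021.
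\bibitem{shal} H. M. H. Shalaby and A. Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \textit{IEEE Trans. Inf. Theory}, vol. 38, 1992.
\bibitem{sal} S. Salehkalaibar and V. Y. F. Tan, ``Distributed sequential hypothesis testing with zero-rate compression,'' arXiv:2109.08614, 2021.
\bibitem{lorden} G. Lorden, ``On excess over the boundary,'' \textit{Ann. Math. Statist.}, vol. 41, 1970.
\bibitem{freed} D. A. Freedman, ``On tail probabilities for martingales,'' \textit{Ann. Probab.}, vol. 3, 1975.
\bibitem{liu} J. Liu and Y. Song, ``Sequential multiple testing: A second-order asymptotic analysis,'' arXiv:2603.04685, 2026.
\end{thebibliography}

\end{document}
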